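\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Memory Bounds for Zero-Sum Stopping Games\\ with Probability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the players of a zero-sum stopping game must remember when the payoff is the probability that the total reward reaches a threshold. Suppose that the target set is reached almost surely, and let $H$ bound the expected number of stages after the first under all policies. First, we show that there is an $\epsilon$-Nash equilibrium with $\lceil H/\epsilon\rceil$ memory states per player, whatever the rewards are. Second, we prove that this order is necessary even if nobody controls the dynamics, only the first stage reward is random, and only one stopping decision matters: for integers $H\ge3$ and $\epsilon\le10^{-5}$, some such game needs $(H-2)/(5000\epsilon)$ memory states. This game is built with Ramsey's theorem and has a very large finite state space. Third, for integers $H\ge1$ and $\epsilon<10^{-4}$, we construct a controlled game that needs $(1-10\epsilon^{1/4})H/\epsilon$ memory states, so the leading constant in the worst case is exactly one. Finally, for games with given Lyapunov parameters, we determine the worst-case memory as $\epsilon\to0$ within a factor $e$.
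\end{abstract}

\section{Introduction}

Under a probability criterion, a player cares only about whether the total reward reaches a threshold. Good decisions then depend on the reward collected so far, and the usual treatment appends the remaining threshold to the state \citep{HGP}. Recently, \citet{WGGZ} carried this out for zero-sum games that end when a player quits or a target set is entered. They proved that a value and a Nash equilibrium exist. Under a Lyapunov condition with finite sublevel sets, their Algorithm~1 computes an $\epsilon$-Nash equilibrium on a finite set $D_n^c\times\bar\Lambda_n^*$ of states and thresholds. The first factor is determined by the Lyapunov function, the initial law and the accuracy. The second lists every reachable nonnegative threshold, and it can be arbitrarily large while those data stay fixed. It is also the memory that the computed strategies carry during play. We ask how far this memory can be reduced by any method.

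Several related results are known. For Markov decision processes, exact optimization of a threshold probability is computationally hard \citep{XM,HK}, and exactly optimal policies may need pseudo-polynomial memory \citep{RRS}. For $\epsilon$-optimal play, \citet{CI} studied the counters needed in finite-horizon reachability, and \citet{MM} classified the kinds of memory needed for limit objectives on countable state spaces. In the other direction, a monotone value function can be compressed by rounding its \emph{values} instead of its argument. \citet[Lemma~2.7]{MZ} used this idea to approximate monotone branching programs of length $T$ by programs of width $2T/\epsilon$. It also underlies the approximation schemes of \citet{Halman} and the risk-level grids of \citet{Hau}. For stopping games it suggests a memory of order $H/\epsilon$, where $H$ is the expected duration.

The factor $H$ comes from adding one rounding error per stage, and there are good reasons to doubt it. If the players can only quit, one might expect unbiased rounding errors to cancel. If moreover nothing random is added to the reward after the first stage, one might expect a single rounding to be enough. Deciding whether these expectations are correct is the first motivation of this paper. The second is to find the best constant for the general model. We obtain the following results.

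First, we carry value rounding over to games with simultaneous moves and two-sided stopping. With $K$ memory states, each player loses at most $H/K$ (Theorem~\ref{thm:upper}). This adapts a known idea and serves as the benchmark for the lower bounds.

Second, we show that both expectations are wrong (Theorem~\ref{thm:free}). We construct an uncontrolled game in which a number is paid at time $0$ and is compared with another number at the only relevant stopping date. For integers $H\ge3$ and $\epsilon\le10^{-5}$, carrying the first number to that date takes $(H-2)/(5000\epsilon)$ memory states, even with private randomization and a free clock. The proof uses Ramsey's theorem to hide a coalescing random flow in the state process.

Third, we construct a controlled game, with large action sets and exponentially spread rewards, in which almost the whole rounding error $1/K$ is lost at every stage. It follows that the worst-case memory is $(1+o(1))H/\epsilon$ as $\epsilon\to0$, uniformly over integers $H\ge1$ (Theorem~\ref{thm:sharp}).

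Finally, we express the bounds through the Lyapunov parameters (Corollary~\ref{cor:lyap}). All our hard games are finite and satisfy the hypotheses of \citet{WGGZ}. They depend on $H$ and $\epsilon$.

Section~2 gives the model. Section~3 proves the upper bound. Sections~4 and~5 contain the two constructions, and Section~6 treats the Lyapunov condition.

\section{Game Model and Finite Memory}

We write $\|\cdot\|_{\rm TV}$ for the total variation distance, defined as a supremum over events.

The model is that of \citet{WGGZ}. It has a countable state space $S$, a target set $D\subset S$, finite action sets $A(i)$ and $B(i)$, a transition kernel $p$, stage rewards $r(i,a,b)$ that are positive for $i\in D^c$, and terminal rewards $g^1,g^2\ge0$. We regard the initial law $\nu$ and the threshold $\lambda^*>0$ as part of the game $\mathcal G$.

In a state $i_t\in D^c$, if player~1 quits, he receives $g^1(i_t)$ and play ends. If only player~2 quits, player~1 receives $g^2(i_t)$ and play ends. Otherwise actions $a_t,b_t$ are chosen simultaneously, player~1 receives $r_t:=r(i_t,a_t,b_t)$, and $i_{t+1}$ is drawn from $p(\cdot|i_t,a_t,b_t)$. Play also ends, without further reward, at $\tau_D:=\inf\{t:i_t\in D\}$. We say that player~1 \emph{wins} if his total reward is at least $\lambda^*$, and that player~2 wins otherwise. The payoff $J_\nu$ is the probability that player~1 wins.

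A strategy consists of a randomized history-dependent policy and a stopping time. The remaining threshold $\lambda_t:=\lambda^*-r_0-\dots-r_{t-1}$ lies in the set $\Lambda^*$ of all numbers obtained from $\lambda^*$ by subtracting finitely many rewards $r(i,a,b)$ with $i\in D^c$.

\begin{assumption}\label{ass}
From every initial state and threshold, and under every pair of policies, $\tau_D<\infty$ almost surely.
\end{assumption}

For $u:S\times\Lambda^*\to[0,1]$ and $i\in D^c$, let $\mathcal Tu(i,\lambda)$ be the value of the matrix game with entries $\sum_jp(j|i,a,b)\,u(j,\lambda-r(i,a,b))$, and put
\begin{equation}\label{eq:L}
\mathcal Lu(i,\lambda):=\one_{\{g^1(i)\ge\lambda\}}\vee\bigl(\one_{\{g^2(i)\ge\lambda\}}\wedge\mathcal Tu(i,\lambda)\bigr).
\end{equation}
For $i\in D$, put $\mathcal Lu(i,\lambda):=\one_{\{\lambda\le0\}}$.

\begin{proposition}[{\citealp[Theorem~4.1]{WGGZ}}]\label{prop:value}
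Under Assumption~\ref{ass}, the iterates of $\mathcal L$ started at $\one_{\{\lambda\le0\}}$ converge to a function $u_*$ with $u_*=\mathcal Lu_*$. The game has the value $J_\nu^*=\sum_i\nu(i)u_*(i,\lambda^*)$.
\end{proposition}

Each iterate is nonincreasing in $\lambda$, and hence so is $u_*$. The \emph{loss} of a strategy of player~1 is $J_\nu^*-\inf J_\nu$, the infimum being over the strategies of player~2. For player~2 the loss is $\sup J_\nu-J_\nu^*$. A strategy is \emph{$\epsilon$-optimal} if its loss is at most $\epsilon$, and a pair of such strategies is an \emph{$\epsilon$-Nash equilibrium}. The \emph{duration} of the game is
\[
H(\mathcal G):=\sup_{\pi^1,\pi^2}\ \sum_{t\ge1}\PP_\nu^{\pi^1,\pi^2}(\tau_D>t),
\]
where the supremum is over all pairs of policies.

\begin{definition}\label{def:memory}
A \emph{$K$-state strategy} keeps a private memory $m_t\in\{0,\dots,K-1\}$ according to three rules.
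\begin{enumerate}
\item[(i)] The law of $m_0$ depends on $i_0$.
\item[(ii)] The law of the move at time $t$, which is to quit or to take an action, depends on $(t,i_t,m_t)$.
\item[(iii)] The law of $m_{t+1}$ depends on $(t,i_t,m_t,a_t,b_t,i_{t+1})$.
\end{enumerate}
All draws use fresh randomness. The strategy is \emph{simple} if the rules do not depend on $t$, and the memory and the decision to quit are not randomized.
\end{definition}

Simple strategies are strategies in the sense described above. The upper bound below uses only simple strategies, while the lower bounds hold for all $K$-state strategies. The output of Algorithm~1 in \citet{WGGZ} can be played with $|\bar\Lambda_n^*|+2$ states, the extra two recording a negative threshold and an exit from the truncated state set.

Let $K^*(H,\epsilon)$ be the least $K$ such that every game satisfying Assumption~\ref{ass} and $H(\mathcal G)\le H$ has an $\epsilon$-Nash equilibrium in $K$-state strategies.

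\section{An Upper Bound}

The memory will record a level of winning probability. Since the thresholds that support a given level need not include a worst one, we work with sets of thresholds. Put $v^1:=u_*$ and $v^2:=1-u_*$. For nonempty $C\subset\Lambda^*$, put $v^k(i,C):=\inf_{\lambda\in C}v^k(i,\lambda)$.

\begin{lemma}\label{lem:onestep}
Suppose Assumption~\ref{ass} holds. Let $k\in\{1,2\}$, $i\in D^c$ and $v^k(i,C)>0$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] For every $\lambda\in C$, player $k$ wins by quitting at $(i,\lambda)$, whatever the opponent does.
\item[(b)] For every $\lambda\in C$, player $k$ wins if only the opponent quits at $(i,\lambda)$. Moreover, player $k$ has a mixed action under which, against every action of the opponent,
\[
\EE\Bigl[\sum_jp(j|i,a,b)\,v^k\bigl(j,C-r(i,a,b)\bigr)\Bigr]\ge v^k(i,C).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
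For $k=1$, choose a nondecreasing sequence $\lambda^{(n)}$ in $C$ such that every element of $C$ is at most some term. For $k=2$, choose a nonincreasing sequence such that every element is at least some term. Since $u_*$ is monotone in $\lambda$,
\begin{equation}\label{eq:cofinal}
v^k\bigl(j,\lambda^{(n)}-r(i,a,b)\bigr)\longrightarrow v^k\bigl(j,C-r(i,a,b)\bigr)\quad\text{for all }j,a,b.
\end{equation}

Let $k=1$. If $g^1(i)\ge\lambda$ on $C$, then (a) holds. Otherwise $\lambda^{(n)}>g^1(i)$ for large $n$. As $u_*(i,\lambda^{(n)})\ge v^1(i,C)>0$, formula \eqref{eq:L} gives $g^2(i)\ge\lambda^{(n)}$ and $\mathcal Tu_*(i,\lambda^{(n)})\ge v^1(i,C)$. In particular, $g^2(i)\ge\lambda$ on $C$.

Let $k=2$. Since $u_*(i,\cdot)<1$ on $C$, we have $g^1(i)<\lambda$ on $C$. If also $g^2(i)<\lambda$ on $C$, then (a) holds. Otherwise $\lambda^{(n)}\le g^2(i)$ for large $n$, and \eqref{eq:L} gives $1-\mathcal Tu_*(i,\lambda^{(n)})\ge v^2(i,C)$.

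In the two remaining cases, the first assertion of (b) has been shown. For the second, take an accumulation point of optimal mixed actions of player $k$ in the matrix games at $\lambda^{(n)}$, and use \eqref{eq:cofinal} with dominated convergence.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for every $K\ge1$ each player has a simple $K$-state strategy with loss at most $H(\mathcal G)/K$. Hence $K^*(H,\epsilon)\le\lceil H/\epsilon\rceil$ for all $H,\epsilon>0$.
\end{theorem}

\begin{proof}
Fix a player $k$. Let $C(i,0):=\{\lambda^*\}$, and for $1\le m<K$ let
\[
C(i,m):=\{\lambda\in\Lambda^*:v^k(i,\lambda)\ge m/K\}.
\]
Start with $m_0=0$ and write $C_t:=C(i_t,m_t)$. When Lemma~\ref{lem:onestep} applies to $(i_t,C_t)$, the player quits if (a) holds. Otherwise he uses the mixed action from (b) and sets
\[
m_{t+1}:=\lfloor KV_{t+1}\rfloor\wedge(K-1),\qquad V_{t+1}:=v^k(i_{t+1},C_t-r_t).
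\]
At all other pairs $(i,m)$ the rules are fixed arbitrarily.

Fix a strategy of the opponent. Let $Y_0:=v^k(i_0,\lambda^*)$. For $t\ge1$, let $Y_t:=V_t$ if $i_t\in D$, and $Y_t:=m_t/K$ otherwise. Let $\sigma\le\tau_D$ be the first time at which $Y_t=0$ or play ends. If $\lambda_t\in C_t$, then $v^k(i_{t+1},\lambda_{t+1})\ge V_{t+1}\ge Y_{t+1}$. By induction, for $t\le\sigma$,
\begin{equation}\label{eq:inv}
Y_t\le v^k(i_t,\lambda_t),\quad\text{and if $i_t\in D^c$ and $Y_t>0$, then $\lambda_t\in C_t$ and $v^k(i_t,C_t)\ge Y_t$.}
\end{equation}

On $\{t<\sigma\}$, part (b) of the lemma shows that the conditional mean of $V_{t+1}$, given the history up to time $t$, is at least $Y_t$. On the same event, $Y_{t+1}\ge V_{t+1}-K^{-1}\one_{\{\tau_D>t+1\}}$. Summing over $t$ and using bounded convergence, we get
\[
\EE Y_\sigma\ge\EE Y_0-H(\mathcal G)/K.
\]
If $Y_\sigma>0$, then play ends at time $\sigma$ and player $k$ wins. This follows from the first part of \eqref{eq:inv} when $i_\sigma\in D$, and from the second part and Lemma~\ref{lem:onestep} when someone quits. So player $k$ wins with probability at least $\EE Y_\sigma$. Finally, $\EE Y_0$ equals $J_\nu^*$ for $k=1$ and $1-J_\nu^*$ for $k=2$.
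\end{proof}

\begin{remark}
The rounding is that of \citet{MZ}, and the memory update is close to the policy execution rule of \citet{Hau} for one player and a finite horizon. Lemma~\ref{lem:onestep} supplies what is needed for an opponent and for quitting.
\end{remark}

\section{A Lower Bound without Control}

We call a game \emph{uncontrolled} if all its action sets are singletons.

\begin{theorem}\label{thm:free}
Let $H\ge3$ be an integer and $0<\epsilon\le10^{-5}$. There is a finite uncontrolled game with $\tau_D\le H+1$, and hence $H(\mathcal G)\le H$, in which every $\epsilon$-optimal $K$-state strategy of player~1 satisfies
\[
K\ge\frac{H-2}{5000\,\epsilon}.
\]
\end{theorem}

The proof has two ingredients. The first is a monotone random motion whose position is hard to track with little memory. The second represents the moving position by a number that never moves.

\subsection{A Coalescing Random Map}

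Let $s\ge5$ be odd and $L:=s^2$. A point $x\in\{0,\dots,L\}$ is \emph{inner} if $0<x<L$. Let $U$ be uniform on $\{0,\dots,s-1\}$, and let $\xi_1,\dots,\xi_{s-1}$ be uniform on the $s$ integers of absolute value less than $s/2$, all independent. Put $\xi_0=\xi_s=0$ and
\begin{equation}\label{eq:f}
f(x):=s\,j(x)+\xi_{j(x)},\qquad j(x):=\lfloor(x+U)/s\rfloor .
\end{equation}
Then $f$ is a nondecreasing map of $\{0,\dots,L\}$ into itself that fixes $0$ and $L$. Iterating independent copies gives a discrete analogue of the coalescing flow of \citet{Arratia}. We measure the separation of two points by
\[
\Psi(d):=|d|-\tfrac12\one_{\{d\ne0\}}+d^2/L .
\]

\begin{lemma}\label{lem:flow}
The following hold for $x,x'\in\{0,\dots,L\}$.
\begin{enumerate}
\item[(a)] $\EE f(x)=x$ and $\Var f(x)\le L/3$.
\item[(b)] $\sum_{z=0}^L\PP(f(z)=x)\le1$ if $x$ is inner.
\item[(c)] If $x\ne x'$, then $\EE\Psi(f(x)-f(x'))\ge\Psi(x-x')+\frac1{13}\PP(f(x)\text{ is inner})$.
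\item[(d)] There is a map $\varphi$ from $\{0,\dots,L\}$ to a Euclidean space, not depending on $x,x'$, such that $\Psi(x-x')=\|\varphi(x)-\varphi(x')\|^2\le2|x-x'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $sj(x)$ is the unbiased rounding of $x$ to a neighbouring multiple of $s$, so its variance is at most $L/4$. Given $U$, the term $\xi_{j(x)}$ has mean zero and variance $0$ or $(L-1)/12$.

(b) An inner value $x$ can arise from at most one index $j$, and then $0<j<s$. For each value of $U$, exactly $s$ points have this index, and $\PP(\xi_j=x-sj)=1/s$.

(c) Put $d:=x-x'$ and $d':=f(x)-f(x')$. By monotonicity and (a), $\EE|d'|=|d|$. Also, $d'=0$ when $j(x)=j(x')$. Thus the first two terms of $\Psi$ gain at least $\frac12\PP(j(x)=j(x'))$ in expectation. For the third term,
\[
\EE (d')^2\ge d^2+\EE\Var(d'|U)\ge d^2+\frac{L-1}{12}\,\PP\bigl(j(x)\ne j(x'),\ 0<j(x)<s\bigr).
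\]
Now $(L-1)/(12L)\ge1/13$, and $f(x)$ is inner exactly when $0<j(x)<s$.

(d) Let $\varphi(x)$ have the coordinates $x/\sqrt L$ and $\frac12\operatorname{sgn}(x-y)$ for $y=0,\dots,L$, where $\operatorname{sgn}0=0$. The inequality follows from $|x-x'|\le L$.
\end{proof}

\subsection{Hiding the Map in the State}

For a vector $z$ and a set $P$ of indices, let $z_P$ be the corresponding subvector. We use the theorem of \citet{Ramsey}: given $k\le m$ and a finite number of colours, every colouring of the $k$-subsets of a sufficiently large finite set admits an $m$-subset all of whose $k$-subsets have the same colour.

\begin{lemma}\label{lem:ramsey}
Let $1\le k\le m$ and $\delta>0$. There is a random vector $0<\zeta_1<\dots<\zeta_m<1$, taking finitely many values, such that $\|\law(\zeta_P)-\law(\zeta_{P'})\|_{\rm TV}\le\delta$ for all $k$-subsets $P,P'$ of $\{1,\dots,m\}$.
\end{lemma}

\begin{proof}
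Let $q$ be the number of ordered pairs $(P,P')$. Partition $[0,1]^q$ into finitely many cubes of side at most $\delta/q$, and use the cubes as colours. Take a finite set $V\subset(0,1)$ large enough for Ramsey's theorem, and identify its subsets with increasing vectors. For an $m$-subset $z$ of $V$ and a map $\chi$ from the $k$-subsets of $V$ to $[0,1]^q$, let
\[
F(z,\chi):=\sum_{(P,P')}\bigl[\chi_{P,P'}(z_P)-\chi_{P,P'}(z_{P'})\bigr].
\]
For each $\chi$, a monochromatic $z$ gives $F(z,\chi)\le\delta$. The function $F$ is linear in $\chi$, which ranges over a compact convex set. By the minimax theorem, there is a random $m$-subset $\zeta$ with $\EE F(\zeta,\chi)\le\delta$ for every $\chi$. Now let one component of $\chi$ be an indicator function and the others be zero.
\end{proof}

\begin{remark}
Lemma~\ref{lem:ramsey} is not new; the proof is included for completeness. Laws with indistinguishable order statistics were constructed by \citet{GST} for online selection problems, following the use of Ramsey's theorem by \citet{MSM}. Here we use them to make one law almost stationary for many Markov kernels at once.
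\end{remark}

A \emph{frame} $I$ is a list $I(0)<\dots<I(L)$ of disjoint nondegenerate closed intervals in $(0,1)$. We identify it with the vector of its $k:=2L+2$ endpoints. For a nondecreasing map $f$ of $\{0,\dots,L\}$ into itself, we say that $I'$ \emph{follows $I$ along $f$} if
\begin{equation}\label{eq:follow}
I(x)\subset I'(f(x))\quad\text{for all }x.
\end{equation}
Such a frame $I'$ always exists. For $y$ in the range of $f$, take the convex hull of the intervals $I(x)$ with $f(x)=y$, and place the remaining intervals in the gaps.

\begin{lemma}\label{lem:frames}
Let $\delta>0$. There are a finitely supported law $\mu$ on frames and, for every nondecreasing $f$, a kernel $Q_f$ on frames such that:
\begin{enumerate}
\item[(a)] $Q_f(I,\cdot)$ is supported on finitely many frames, each of which follows $I$ along $f$;
\item[(b)] $\|\mu Q_f-\mu\|_{\rm TV}\le2\delta$.
\end{enumerate}
\end{lemma}

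\begin{proof}
Take $\zeta$ from Lemma~\ref{lem:ramsey} with $m=2k$, and let $\mu:=\law(\zeta_1,\dots,\zeta_k)$. Given $f$, assign the indices $1,\dots,2k$ in increasing order as follows. For $y=0,\dots,L$ in turn, assign one index to the left endpoint of $I'(y)$, then two to each $I(x)$ with $f(x)=y$ in the order of $x$, and then one to the right endpoint of $I'(y)$. Let $P$ and $P'$ be the sets of indices assigned to $I$ and $I'$. Since $f$ is nondecreasing, $\zeta_{P'}$ follows $\zeta_P$ along $f$.

If $\PP(\zeta_P=I)>0$, let $Q_f(I,\cdot)$ be the law of $\zeta_{P'}$ given $\zeta_P=I$. Otherwise let it be the point mass at some frame that follows $I$ along $f$. This gives (a). Since $\law(\zeta_P)Q_f=\law(\zeta_{P'})$ and kernels do not increase total variation,
\[
\|\mu Q_f-\mu\|_{\rm TV}\le\|\mu-\law(\zeta_P)\|_{\rm TV}+\|\law(\zeta_{P'})-\mu\|_{\rm TV}\le2\delta.\qedhere
\]
\end{proof}

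\subsection{The Stopping Game}

Fix $T\ge1$, an odd square $L\ge100T$, and $\delta:=1/(16T)$. Take the following independent random objects: a uniform inner point $x_1$, a frame $I_1$ with law $\mu$, copies $f_1,\dots,f_T$ of the map \eqref{eq:f}, and a uniform point $y\in\{1,\dots,L\}$. For $1\le t\le T$, put $x_{t+1}:=f_t(x_t)$ and draw $I_{t+1}$ from $Q_{f_t}(I_t,\cdot)$ with fresh randomness. Let
\[
Z:=\min I_1(x_1),\qquad Z':=\min I_{T+1}(y).
\]
By \eqref{eq:follow}, $Z\in I_t(x_t)$ for every $t$. Hence
\begin{equation}\label{eq:compare}
Z\ge Z'\iff x_{T+1}\ge y .
\end{equation}

The game is specified as follows.
\begin{enumerate}
\item[(i)] The state process is the Markov chain
\[
i_0=(0,I_1,Z),\qquad i_t=(t,I_t)\quad(1\le t\le T),\qquad i_{T+1}=(T+1,Z').
\]
From $i_{T+1}$ it moves to a bonus state or to an absorbing state $\Delta$, each with probability $\frac12$. The bonus state leads to $\Delta$, and $D=\{\Delta\}$. We keep only the finitely many states of positive probability.
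\item[(ii)] The threshold is $\lambda^*=T+2$. The stage reward is $Z$ at time $0$, is $1$ at times $1,\dots,T+1$, and is $\lambda^*$ in the bonus state.
\item[(iii)] $g^1(T+1,Z')=2-Z'$, $g^1=0$ in all other states, and $g^2\equiv\lambda^*$.
\end{enumerate}

Thus $\tau_D\le T+3$, and player~2 gains nothing by quitting. Player~1 loses if he quits at any time other than $T+1$. At time $T+1$, quitting wins exactly when $Z\ge Z'$, and continuing to the end wins with probability $\frac12$. Therefore
\begin{equation}\label{eq:valuefree}
J_\nu^*=\PP(Z\ge Z')+\tfrac12\PP(Z<Z').
\end{equation}

\begin{proposition}\label{prop:free}
If $K\le(L-1)/8$, every $K$-state strategy of player~1 in this game has loss at least $T/(416L)$.
\end{proposition}

\begin{proof}
Let player~2 never quit. We may assume that player~1 quits only at time $T+1$, since this does not lower his payoff. Call his decision \emph{wrong} if he quits with $Z<Z'$ or continues with $Z\ge Z'$. By \eqref{eq:valuefree}, the loss is at least $\frac12\PP(\text{wrong})$.

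For $1\le t\le T$, let $\mathcal F_t:=\sigma(I_t,m_t)$ and $\mathcal F_t':=\sigma(I_t,m_t,f_t)$. The map $f_t$ is independent of $(x_t,I_t,m_t)$. Let $x_t'$ be a conditionally independent copy of $x_t$ given $\mathcal F_t$, drawn with fresh randomness. Then $f_t(x_t')$ is a conditionally independent copy of $x_{t+1}$ given $\mathcal F_t'$. By Lemma~\ref{lem:flow}(d),
\begin{align*}
w_t&:=\EE\Psi(x_t-x_t')=2\,\EE\bigl\|\varphi(x_t)-\EE[\varphi(x_t)|\mathcal F_t]\bigr\|^2,\\
w_t'&:=\EE\Psi(x_{t+1}-f_t(x_t'))=2\,\EE\bigl\|\varphi(x_{t+1})-\EE[\varphi(x_{t+1})|\mathcal F_t']\bigr\|^2 .
\end{align*}

\emph{Step 1: the memory update cannot reduce the uncertainty.} Let $t<T$. Given $\mathcal F_t'$, the pair $(I_{t+1},m_{t+1})$ is drawn with fresh randomness, so it is conditionally independent of $x_{t+1}$. The conditional mean of $\varphi(x_{t+1})$ given $\mathcal F_t'\vee\mathcal F_{t+1}$ is therefore its conditional mean given $\mathcal F_t'$. Conditioning on $\mathcal F_{t+1}$ alone can only increase the mean square error, so
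\begin{equation}\label{eq:forget}
w_{t+1}\ge w_t'.
\end{equation}

\emph{Step 2: the position is usually inner.} By Lemma~\ref{lem:flow}(a), $(x_t)$ is a martingale and $\EE(x_{t+1}-x_1)^2\le TL/3$. If $x_{t+1}\in\{0,L\}$, then either $x_1$ is within $L/8$ of an endpoint or $|x_{t+1}-x_1|>L/8$. Chebyshev's inequality and $L\ge100T$ give
\begin{equation}\label{eq:inner}
\PP(x_{t+1}\in\{0,L\})\le\frac{L}{4(L-1)}+\frac{64T}{3L}\le\frac12 .
\end{equation}

\emph{Step 3: the memory rarely identifies an inner position.} By Lemma~\ref{lem:flow}(b) and induction, $\PP(x_t=x)\le1/(L-1)$ for every inner $x$. Given $x_1,f_1,\dots,f_{t-1}$, the frame $I_t$ has law $\mu Q_{f_1}\cdots Q_{f_{t-1}}$, which is within $2T\delta=\frac18$ of $\mu$ by Lemma~\ref{lem:frames}(b). Hence
\[
\|\law(x_t,I_t)-\law(x_t)\otimes\mu\|_{\rm TV}\le\tfrac18 .
\]
For inner $x$, let $h(x,I):=\max_m\PP(x_t=x\mid I_t=I,\,m_t=m)$, where conditioning on a null event gives $0$. Let $h(0,I)=h(L,I)=0$. Then $0\le h\le1$ and $\sum_xh(x,I)\le K$ for every $I$. Consequently,
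\begin{equation}\label{eq:collide}
\PP(x_t=x_t',\ x_t\text{ is inner})\le\EE h(x_t,I_t)\le\frac K{L-1}+\frac18\le\frac14 .
\end{equation}

\emph{Step 4: the uncertainty grows linearly.} If $x_{t+1}$ is inner, so is $x_t$. By Lemma~\ref{lem:flow}(c), \eqref{eq:inner} and \eqref{eq:collide},
\[
w_t'-w_t\ge\tfrac1{13}\PP(x_t\ne x_t',\ x_{t+1}\text{ is inner})\ge\tfrac1{13}\bigl(\tfrac12-\tfrac14\bigr)=\tfrac1{52}.
\]
Together with \eqref{eq:forget}, this yields $w_T'\ge T/52$.

\emph{Step 5: the final decision.} Let $p_z:=\PP(x_{T+1}\ge z\mid\mathcal F_T')$. By Step~4 and Lemma~\ref{lem:flow}(d),
\[
2\sum_{z=1}^L\EE[p_z(1-p_z)]=\EE|x_{T+1}-f_T(x_T')|\ge\frac T{104}.
\]
The point $y$ is independent of $(x_{T+1},I_T,m_T,f_T)$. Given $\mathcal F_T'$ and $y$, the decision is conditionally independent of $x_{T+1}$. So \eqref{eq:compare} gives
\[
\PP(\text{wrong})\ge\frac1L\sum_{z=1}^L\EE[p_z\wedge(1-p_z)]\ge\frac1L\sum_{z=1}^L\EE[p_z(1-p_z)]\ge\frac T{208L}.\qedhere
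\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $T:=H-2$ and $Y:=T/(416\epsilon)$, so that $Y\ge240T$. Let $L$ be the largest odd square strictly below $Y$. Then $L\ge(\sqrt Y-2)^2\ge3Y/4\ge100T$ and $T/(416L)>\epsilon$. By Proposition~\ref{prop:free}, an $\epsilon$-optimal $K$-state strategy has
\[
K>\frac{L-1}8\ge\frac L9\ge\frac Y{12}>\frac T{5000\epsilon}.\qedhere
\]
\end{proof}

\begin{remark}
(a) By Theorems~\ref{thm:upper} and~\ref{thm:free}, in the stated range an optimal stopping problem can need as much memory, up to a constant factor, as the hardest game with two controllers and the same duration bound. The state space obtained from Ramsey's theorem is enormous. We do not determine how small it can be made.

(b) The map $(x_1,f_1,\dots,f_T,y)\mapsto\one_{\{x_{T+1}\ge y\}}$ is computed by a monotone read-once branching program of length $T+2$. With the frames omitted, the proof above shows that every read-once program of width at most $(L-1)/8$ with the same input order errs with probability at least $T/(208L)$. Thus the order $T/\epsilon$ in the construction of \citet{MZ} is optimal for independent inputs over large finite alphabets, even when errors of both signs are allowed.
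\end{remark}

\section{The Leading Constant}

We now show that, once the players have actions, the constant in Theorem~\ref{thm:upper} cannot be lowered.

\begin{theorem}\label{thm:sharp}
Let $H\ge1$ be an integer and $0<\epsilon<10^{-4}$. There is a finite game with $\tau_D\le H+1$ in which every $\epsilon$-optimal $K$-state strategy of player~1 has $K\ge(1-10\epsilon^{1/4})H/\epsilon$. Consequently,
\[
(1-10\epsilon^{1/4})\frac H\epsilon\le K^*(H,\epsilon)\le\Bigl\lceil\frac H\epsilon\Bigr\rceil .
\]
\end{theorem}

The game is modelled on the doubling system of betting. In each round player~1 needs a stake that covers his debt, while player~2 steers the debt just above one of the few stakes that player~1 uses.

\subsection{The Model of the Betting Game}

Fix integers $T\ge1$, $s\ge10$ and $\kappa\ge1$. Put
\[
l:=2T+1,\qquad R:=ls^2,\qquad N:=R\kappa,\qquad M:=2^N.
\]
\begin{enumerate}
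\item[(i)] Round $0$ is played in one of the states $o_0,\dots,o_{R-1}$, on which $\nu$ is uniform. Round $t\in\{1,\dots,T\}$ is played in state $t$. The target set consists of one absorbing state $\Delta$.
\item[(ii)] Player~1 names $a\in\{0,\dots,N-1\}$ and player~2 names $b\in\{1,\dots,N\}$. In state $o_j$ the choice $a=j\kappa$ is forced, and in state $T$ the choice $b=N$ is forced. Put $c:=b\vee(a+1)$.
\item[(iii)] Each player also names a number in $\{0,\dots,N!-1\}$. The round is a \emph{miss} if the sum of these numbers modulo $N!$ is less than $N!\,a/c$, and a \emph{hit} otherwise. A miss leads to the next round, or to $\Delta$ after round $T$. A hit leads to $\Delta$.
\item[(iv)] We take $\lambda^*:=(T+2)M$, $g^1\equiv0$, $g^2\equiv\lambda^*$, and the positive stage rewards
\[
\begin{array}{c|cc}
&\text{hit}&\text{miss}\\\hline
\text{round }0&\lambda^*&2M-2^c\\
\text{round }t\ge1&(T+1-t)M+2^a&M+2^a-2^c
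\end{array}
\]
\end{enumerate}

Item (iii) is a jointly controlled lottery in the sense of \citet{AM}. If either player draws his number uniformly and independently, a miss has conditional probability $a/c$. The strategies that we construct always do so, and never quit.

As long as there has been no hit, define the \emph{debt} $d_t:=\lambda_t-(T+1-t)M$ for $1\le t\le T+1$. With $a_t,b_t,c_t$ denoting the numbers of round $t$,
\begin{equation}\label{eq:debt}
d_1=2^{c_0},\qquad d_{t+1}=d_t+2^{c_t}-2^{a_t}.
\end{equation}
Since $c_t>a_t$, the debt is positive and increasing, and $d_{t+1}>2^{c_t-1}\ge2^{b_t-1}$ for $t\ge0$. So player~1 loses if he quits, or if all rounds are misses. A hit in round $t\ge1$ wins exactly when $2^{a_t}\ge d_t$. In particular,
\begin{equation}\label{eq:cover}
\text{a hit in round $t\ge1$ can win only if $a_t\ge b_{t-1}$.}
\end{equation}

\begin{lemma}\label{lem:honest}
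$1-J_\nu^*\le R^{-1}\sum_{j=0}^{R-1}j/R$.
\end{lemma}

\begin{proof}
Let player~1 name $a=x$ whenever his debt is $2^x$ with $x<N$. We show by backward induction that from a debt $2^x$ he loses with probability at most $x/N$. This is trivial for $x=N$, which is the case after a miss in round $T$. For $x<N$, he wins after a hit or if player~2 quits. A miss has probability $x/c$ and leaves the debt $2^c$, by \eqref{eq:debt}. So he loses with probability at most $(x/c)(c/N)=x/N$. The same calculation in state $o_j$ gives $j\kappa/N=j/R$.
\end{proof}

\subsection{The Loss of a Finite-Memory Strategy}

\begin{proposition}\label{prop:sharp}
Every $K$-state strategy of player~1 in the betting game has loss at least
\[
\Bigl(1-\frac5s\Bigr)\frac{T}{K+3Ts^3}-\frac TN .
\]
\end{proposition}

\begin{proof}
We may assume that player~1 never quits.

\emph{Step 1: levels that no memory state serves well.} For $1\le t\le T$ and a memory state $m$, let $q_t(m)$ be the least integer $q$ such that the strategy names $a\le q$ with probability at least $1/s$ in state $t$ with memory $m$. It then names $a\ge q_t(m)$ with probability at least $1-1/s$.

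For $0\le j<R$, call $\{j\kappa,\dots,(j+1)\kappa-1\}$ the $j$th \emph{window}. Let $k_{t,j}$ be the number of $m$ for which $q_t(m)$ lies in this window, so that $\sum_jk_{t,j}=K$. Put
\[
e_{t,j}:=\Bigl(\frac{\kappa}{k_{t,j}+s}-1\Bigr)^+\le\frac\kappa s .
\]
Deleting at most $k$ points from a window leaves a run of at least $(\kappa-k)/(k+1)\ge\kappa/(k+1)-1$ consecutive points. Hence window $j$ contains a point $y_{t,j}$ such that each $q_t(m)$ is either below $y_{t,j}$ or at least $y_{t,j}+e_{t,j}$. Define
\[
\gamma(a,y):=\begin{cases}\kappa,&a<y,\\(a-y)\wedge\kappa,&a\ge y.\end{cases}
\]
If $q_t(m)<y_{t,j}$, the mean of $\gamma(a,y_{t,j})$ is at least $\kappa/s$. Otherwise it is at least $(1-1/s)e_{t,j}$. So, in state $t$ and for every memory state,
\begin{equation}\label{eq:regret}
\EE\gamma(a,y_{t,j})\ge F_{t,j}:=(1-1/s)\,e_{t,j}.
\end{equation}

\emph{Step 2: the reply of player~2.} Suppose that play starts in $o_j$. If $j\ge R-l$, player~2 always names $b=N$. Round $0$ is then a miss with probability $j/R$, and no later stake covers the debt. So player~1 loses with probability $j/R$.

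If $j<R-l$, put $y_0:=j\kappa$, $y_t:=y_{t,j+2t}$ for $1\le t\le T$, and $y_{T+1}:=N$. Player~2 names $b_t=y_{t+1}$ in round $t$. Note that $y_{t+1}\ge y_t+\kappa+1$ for $0\le t\le T$. Round $0$ is a miss with probability $y_0/y_1$.

In round $t\ge1$, given the past and $a_t=a$, player~1 fails to win in that round with probability at least
\begin{equation}\label{eq:round}
\frac{y_t+\gamma(a,y_t)}{y_{t+1}}.
\end{equation}
Indeed, for $a<y_t$ he cannot win, by \eqref{eq:cover}, and \eqref{eq:round} is less than one. For $y_t\le a<y_{t+1}$ a miss has probability $a/y_{t+1}$. For $a\ge y_{t+1}$ it has probability $a/(a+1)\ge(y_{t+1}-1)/y_{t+1}\ge(y_t+\kappa)/y_{t+1}$.

By \eqref{eq:regret}, given that player~1 has not won before round $t$, he does not win in round $t$ with probability at least $(y_t+F_{t,j+2t})/y_{t+1}$. This number is less than one, so the bound also covers plays that he has already lost. He therefore loses with probability at least
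\[
\frac{y_0}{y_1}\prod_{t=1}^T\frac{y_t+F_{t,j+2t}}{y_{t+1}}
=\frac{y_0}N\prod_{t=1}^T\Bigl(1+\frac{F_{t,j+2t}}{y_t}\Bigr)
\ge\frac jR+\frac{\omega_j}N\sum_{t=1}^TF_{t,j+2t},
\]
where $\omega_j:=j/(j+l)\le y_0/y_t$ for $1\le t\le T$.

\emph{Step 3: averaging over the initial state.} By Step~2 and Lemma~\ref{lem:honest}, the loss is at least
\begin{equation}\label{eq:avg}
\frac1{RN}\sum_{t=1}^T\sum_{j<R-l}\omega_jF_{t,j+2t}
\ge\frac{1-1/s}{R^2}\sum_{t=1}^T\sum_{j<R-l}\frac{\omega_j}{k_{t,j+2t}+s}-\frac TN .
\end{equation}
Since $\omega_j\le1$, the Cauchy--Schwarz inequality bounds the last inner sum from below by $(\sum_{j<R-l}\omega_j)^2/(K+sR)$. Moreover,
\[
\sum_{j<R-l}\omega_j=R-l-l\sum_{i=l}^{R-1}\frac1i\ge R-l-1-2l\ln s\ge R-2ls=R\Bigl(1-\frac2s\Bigr).
\]
Insert these bounds in \eqref{eq:avg}, and use $sR\le3Ts^3$ and $(1-1/s)(1-2/s)^2\ge1-5/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
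Let $T:=H$, $\eta:=\epsilon^{1/4}<1/10$ and $s:=\lceil1/\eta\rceil\le1.1/\eta$. Then $5/s\le5\eta$ and $3s^3\epsilon\le4\eta$. Choose $\kappa$ so large that $T/N\le\eta\epsilon$. The betting game has $\tau_D\le T+1$. By Proposition~\ref{prop:sharp}, a loss of at most $\epsilon$ requires
\[
K\ge\frac T\epsilon\Bigl(\frac{1-5\eta}{1+\eta}-4\eta\Bigr)\ge(1-10\eta)\frac T\epsilon .
\]
The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
The proof uses only that, in each state, the conditional law of the action given the past is one of $K$ laws. So even a player with unlimited memory, if $\epsilon$-optimal in this game, must use at least $(1-10\epsilon^{1/4})H/\epsilon$ different mixed actions in some state. This also limits any compression of the table of mixed actions computed in Step~4 of Algorithm~1 of \citet{WGGZ}.
\end{remark}

\section{Application under the Lyapunov Condition}

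The Lyapunov condition of \citet{WGGZ} asks for $w:S\to[1,\infty)$ and $\rho<1$ such that
\begin{equation}\label{eq:lyap}
\sum_{j\in D^c}p(j|i,a,b)w(j)\le\rho\,w(i)\quad\text{for all }i\in D^c,\ a\in A(i),\ b\in B(i).
\end{equation}
Put $\nu(w):=\sum_{i\in D^c}\nu(i)w(i)$. By their Proposition~3.1 and its proof, \eqref{eq:lyap} implies Assumption~\ref{ass} and $\PP_\nu^{\pi^1,\pi^2}(\tau_D>t)\le\rho^t\nu(w)$.

Fix $\rho\in(0,1)$ and $W\ge1$. Define $K^*_{\rho,W}(\epsilon)$ in the same way as $K^*(H,\epsilon)$, but for the games that satisfy \eqref{eq:lyap} with $\nu(w)\le W$ and with all sets $\{i\in D^c:w(i)\le n\}$ finite. Put
\[
h_t:=1\wedge W\rho^t,\qquad\overline H:=\sum_{t\ge1}h_t,\qquad\underline H:=\max_{t\ge1}\,t\,h_t .
\]

\begin{corollary}\label{cor:lyap}
For every $\epsilon>0$ we have $K^*_{\rho,W}(\epsilon)\le\lceil\overline H/\epsilon\rceil$. Moreover,
\[
\liminf_{\epsilon\to0}\ \epsilon K^*_{\rho,W}(\epsilon)\ge\underline H\ge\overline H/e .
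\]
For fixed $\rho$, both $\underline H$ and $\overline H$ are asymptotic to $\ln W/\ln(1/\rho)$ as $W\to\infty$.
\end{corollary}

\begin{proof}
Every game in the class has $H(\mathcal G)\le\overline H$, so Theorem~\ref{thm:upper} gives the first claim.

Let $T$ maximize $th_t$. Take the game of Theorem~\ref{thm:sharp} for duration $T$ and accuracy $\epsilon/h_T$, with $\epsilon$ small. Multiply its initial law by $h_T$ and put the remaining mass on $\Delta$. This multiplies all payoffs and losses by $h_T$. Let $w:=\rho^{t-T}$ on the states of round $t$, and $w(\Delta):=1$. Then \eqref{eq:lyap} holds and $\nu(w)=h_T\rho^{-T}\le W$. Hence $\epsilon K^*_{\rho,W}(\epsilon)\ge(1-10(\epsilon/h_T)^{1/4})Th_T$, which gives the bound $\underline H$.

The comparison of $\underline H$ and $\overline H$ is a discrete form of a standard inequality for increasing hazard rates. The sequence $(h_t)_{t\ge0}$ is log-concave, and the choice of $T$ gives $h_{T+1}/h_T\le T/(T+1)$ and $h_T/h_{T-1}\ge(T-1)/T$. So $\theta:=(h_{T+1}/h_T)\vee((T-1)/T)$ satisfies $\theta\le T/(T+1)$ and $h_t\le h_T\theta^{t-T}$ for all $t\ge1$. Since $x^{T-1}(1-x)$ decreases on $[(T-1)/T,1]$,
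\[
\overline H\le\frac{h_T}{\theta^{T-1}(1-\theta)}\le\Bigl(1+\frac1T\Bigr)^TTh_T\le e\,\underline H .
\]
Finally, with $t_0:=\lfloor\ln W/\ln(1/\rho)\rfloor$ we have $t_0\le\underline H\le\overline H\le t_0+1/(1-\rho)$.
\end{proof}

For fixed $(\rho,W)$, we do not determine the exact constant between $\underline H$ and $\overline H$.

\begin{example}[A controlled queue]
In the numerical example of \citet[Section~7]{WGGZ}, the target is the empty queue and the initial length has mean $3.4$. Under all actions, the expected decrease of a nonempty queue is at least $0.375-0.248=0.127$ per stage. Optional stopping gives $\EE\tau_D\le3.4/0.127<27$, so $H(\mathcal G)<26$. By Theorem~\ref{thm:upper}, $\lceil26/\epsilon\rceil$ memory states suffice in the untruncated game, for every choice of stage rewards, terminal rewards and threshold.
\end{example}

\end{document}
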